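# Inter-Coder Agreement for Combined Categories: When Invariance Implies the Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Schuster's coder model, a coder recognizes the true category of an item with probability $\beta$ and otherwise guesses from an unknown distribution. Combining categories leaves $\beta$ unchanged, and Schuster proposed this invariance as a check on the model. We ask whether ratings that pass the check must come from the model.

For three coders we show that they must, up to an explicit cyclic term which vanishes when items of the same true category are rated alike. Our main result concerns the weaker check that uses only dichotomies. A single dichotomy carries no evidence, since it always fits the model. Nevertheless, if there are $m\ge100$ categories and all dichotomies give the same $\beta>1/(m-1)$, the same conclusion holds. For $\beta$ close to $1$, six categories suffice and five do not.

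The proof rests on a rigidity theorem for maps from the Boolean cube into a cubic curve. Exact examples show that the exceptions occur.

## 1 Introduction

Agreement between coders who sort items into nominal categories is usually summarized by a chance-corrected coefficient such as Cohen's $\kappa$ [3]. Another approach describes how coders behave and defines reliability as a parameter of that behavior. In guessing models a coder either knows the true category or guesses, see [8], [11]. Schuster [13] leaves the guessing distribution unspecified and shows that three coders determine the probability $\beta$ of knowing.

Categories are often combined after the ratings have been collected. The effect on the classical coefficients has been studied by Warrens. The value of $\kappa$ is a weighted average of its values on the combined tables, so outside a special class of tables it can be both raised and lowered, see [14], [15], [16]. These results use the fact that $\kappa$ is a ratio of linear functions of the observed and expected tables. The formulae for $\beta$ have no such structure. Bocci and Rapallo [2] derive polynomial invariants of several three-coder models, which is a different way of testing a model.

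Schuster [13, Proposition 5] shows that $\beta$ is invariant under combining categories, and observes that this gives a necessary condition for his model. We know of no treatment of the converse.

The check can be run in two ways. One may recompute $\beta$ for all partitions of the categories, using Schuster's formulae. In Section 3 we determine exactly which ratings pass this test, and we prove an approximate version whose constants do not depend on the number of categories.

With three or more classes, however, the model is overdetermined, and different estimators may disagree when it is false. Dichotomies are free of this ambiguity. The test restricted to dichotomies is much harder to analyze, and the answer depends on the number of categories. It is the subject of Section 4.

Like the identification results of [13], our results concern expectation values. We do not treat sampling error.

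## 2 The Model

Let $C=\{1,\dots,m\}$, $m\ge3$, be the set of categories and $\Delta$ the simplex of probability vectors on $C$. We assume only the following.

1. Each item has a *type* $\theta\in\Delta$, the distribution of a coder's rating of that item.
2. Given the item, the coders rate independently.

A *population* is a random type $\theta$ with finitely many values. We put $e=\mathbb E\theta$ and $\theta(A)=\sum_{c\in A}\theta_c$. The *two-coder table* is $(\mathbb E\theta_c\theta_d)$ and the *three-coder table* is $(\mathbb E\theta_c\theta_d\theta_g)$.

Let $\gamma$ be a random category with $\tau_c=\mathbb P(\gamma=c)>0$, and let $\delta_c$ be the $c$-th unit vector. The *coder model* with reliability $\beta\in(0,1]$ is $\theta=\beta\delta_\gamma+(1-\beta)p$, where $p\in\Delta$. We also need its mirror image $\theta=r-\beta\delta_\gamma$, in which coders tend to avoid the category $\gamma$. We call this the *exclusion model*. It requires $r_c\ge\beta$ and $\sum r_c=1+\beta$, hence $\beta\le1/(m-1)$. Both models have the form

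$$\theta=e+\varepsilon\beta(\delta_\gamma-\tau),\qquad\varepsilon=\pm1.\tag{1}$$

For any population and $A\subseteq C$, let $a(A)$ and $\mu(A)$ be the second and third central moments of $\theta(A)$. If $a(A)>0$, put $b(A)=\mu(A)/a(A)$. Applied to a dichotomy $\{A,A^c\}$ and to a partition $\Pi=\{A_1,\dots,A_k\}$ with $k\ge3$, the three-coder formulae of [13, Theorem 1] read

$$\beta(A)=\sqrt{4a(A)+b(A)^2},\qquad\beta(\Pi)=\frac1{k-2}\sum_jb(A_j).$$

As in [13], $\beta(A)=0$ if $a(A)=0$.

A population passes the *dichotomy test* with value $\beta>0$ if $\beta(A)=\beta$ for all $A\ne\emptyset,C$. It passes the *full test* if also $\beta(\Pi)=\beta$ for all $\Pi$. For the models (1),

$$a(A)=\beta^2\tau(A)(1-\tau(A)),\qquad b(A)=\varepsilon\beta(1-2\tau(A)).\tag{2}$$

So both models pass the dichotomy test, and $\beta(\Pi)=\varepsilon\beta$.

Two populations are *equivalent* if, for every $A$, the first three moments of $\theta(A)$ are the same in both. Neither test can separate equivalent populations.

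## 3 Combining Categories

Our first result shows that one dichotomy never refutes the model, and that every method which is exact on the model must return $\beta(A)$. It is the classical two-point Gauss quadrature, cf. [10].

**Proposition 1.** *Let $a(A)>0$ and $x_\pm=e(A)+\frac12(b(A)\pm\beta(A))$. Exactly one two-point distribution has the same first three moments as $\theta(A)$. It is carried by $x_\pm$, and $0\le x_-<e(A)<x_+\le1$. Hence the three-coder table of $\{A,A^c\}$ is that of a coder model with reliability $\beta(A)$.*

*Proof.* Put $\xi=\theta(A)$ and drop the argument $A$. The polynomial
$$\pi(x)=(x-x_-)(x-x_+)=(x-e)^2-b(x-e)-a$$
is the only monic quadratic with $\mathbb E\pi(\xi)=\mathbb E\xi\pi(\xi)=0$. This gives uniqueness. The distribution on $x_\pm$ with mean $e$ satisfies the same two equations, so it has the same three moments.

Since $\mathbb E(\xi-x_-)(\xi-x_+)^2=0$ and $\xi$ is not constant, $\xi\le x_-$ with positive probability. Thus $x_-\ge0$, and similarly $x_+\le1$. Finally $x_+-x_-=\beta(A)$. ∎

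A *circulation* is a matrix $f$ with $f_{cd}=-f_{dc}$ and $\sum_df_{cd}=0$. Its table has the entry $f_{cd}$ in the cells $(c,c,d)$, $(c,d,c)$, $(d,c,c)$, and zero in cells with three distinct indices.

**Proposition 2.** *Two populations are equivalent if and only if their three-coder tables differ by the table of a circulation. In particular, equivalent populations have the same two-coder table.*

*Proof.* Let $F$ be the difference of the tables. A symmetric matrix is determined by its sums over the sets $A\times A$. So equivalence means that $F$ has zero two-way marginals and zero sum over every $A^3$.

Taking $|A|=1,2,3$ gives $F_{ccc}=0$, then $F_{ccd}=-F_{ddc}$, then $F_{cdg}=0$ for distinct indices. The marginal at $(c,c)$ gives $\sum_dF_{ccd}=0$. Conversely, the table of a circulation has zero marginals and zero sums over $A^3$. ∎

We now encode $A$ by the point $s\in\{\pm1\}^m$ with $s_c=-1$ exactly for $c\in A$, so that $\emptyset$ corresponds to $\mathbf1$. The degree of a function on this cube is that of its multilinear expansion. Put

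$$Q(s)=1-4a(A)/\beta^2,\qquad U(s)=-4\mu(A)/\beta^3.$$

Since $\theta(A)-e(A)=-\frac12\sum_cs_c(\theta_c-e_c)$, the function $Q$ is even of degree at most 2, and $U$ is odd of degree at most 3.

Suppose the dichotomy test is passed with value $\beta$. Define the odd function $B(s)=b(A)/\beta$, with $B(\pm\mathbf1)=\pm1$. Then

$$Q=B^2,\qquad U=B^3-B,\qquad U^2=Q(Q-1)^2,\tag{3}$$

and $Q\le1$, with equality only at $\pm\mathbf1$.

**Proposition 3.** *Let $\theta$ pass the dichotomy test with value $\beta$, and let $Q=L^2$, $U=L^3-L$ for a linear form $L$. Then $\theta$ is equivalent to a model (1) with parameter $\beta$ and $\varepsilon=L(\mathbf1)$.*

*Proof.* The maximum of $|L|$ is 1 and is attained only at $\pm\mathbf1$. Hence $L=\varepsilon\sum\tau_cs_c$ with $\tau_c>0$ and $\sum\tau_c=1$. This gives (2). So $\theta'=e+\varepsilon\beta(\delta_\gamma-\tau)$ has the required moments. By Proposition 1 the two values of each $\theta'_c$ lie in $[0,1]$, so $\theta'\in\Delta$. ∎

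For the approximate statement below we use the theorem of Kalton and Roberts [6]: if a set function $u$ satisfies $u(\emptyset)=0$ and $|u(A\cup A')-u(A)-u(A')|\le t$ for disjoint $A,A'$, then some additive set function is uniformly within $45t$ of $u$.

**Theorem 1.**

1. *A population passes the full test with value $\beta$ if and only if it is equivalent to a coder model with reliability $\beta$. Partitions into two and three classes suffice.*
2. *Let $0<\beta\le1$ and $a(A)>0$ for all $A\neq\emptyset,C$. Suppose all two-class and three-class values are within $t$ of $\beta$. Then some coder model $\theta'$ (allowing $\tau_c=0$ and reliability $0$) has mean $e$, has reliability within $46t$ of $\beta$, and satisfies $|\mathbb E\theta(A)^2-\mathbb E\theta'(A)^2|\le46t$ for all $A$.*

*Proof.* Put $u(A)=\frac12(\beta-b(A))$, $u(\emptyset)=0$ and $u(C)=\beta$. Then $u(A)+u(A^c)=u(C)$. For a partition $\Pi=\{A,A',A''\}$,
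$$u(A)+u(A')-u(A\cup A')=\tfrac12(\beta-\beta(\Pi)).$$
If the test is passed, $u$ is therefore additive. Then $B=1-2u/\beta$ is a linear form with $B(\mathbf1)=1$, and Proposition 3 applies. The converse follows from (2).

For part 2, choose an additive $\lambda$ with $|\lambda-u|\le22.5t$. By Proposition 1, the number $v(A)=\frac12(\beta(A)-b(A))$ lies in $[0,e(A)]$, and it is within $t/2$ of $u(A)$. Hence $-23t\le\lambda(A)\le e(A)+23t$ for all $A$.

Move each $\lambda_c$ to the nearest point $\lambda'_c$ of $[0,e_c]$. The total increase and the total decrease are each at most $23t$. So $|\lambda'-u|\le46t$ and $|\lambda'-v|\le46t$.

Take the coder model with $\beta'\tau=\lambda'$ and $(1-\beta')p=e-\lambda'$. Its variance on $A$ is $\lambda'(A)\lambda'(A^c)$, whereas $a(A)=v(A)v(A^c)$. In both products the factors are nonnegative with sum at most 1, so the products differ by at most $46t$. ∎

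Circulations can occur (Example 2). They cannot occur if an item's type depends only on its true category, however the coders confuse the categories.

**Proposition 4.** *If a population has at most $m$ types and is equivalent to a model (1), then it has the same distribution as that model.*

*Proof.* Put $Z=\tau+\varepsilon(\theta-e)/\beta$. Up to order two, $Z$ has the moments of $\delta_\gamma$. Its third moments differ from those of $\delta_\gamma$ by the table of a circulation $f$.

Thus $Z_1,\dots,Z_m$ are nonzero orthogonal functions on a set of at most $m$ types, and they form a basis. Expand $Z_cZ_d$ in this basis and put $y_c=Z_c/\tau_c$. This gives
$$y_cy_d=\frac{f_{cd}}{\tau_c\tau_d}(y_c-y_d)\qquad(c\ne d).\tag{4}$$

If $f\neq0$, there is a directed cycle with $f_{cd}>0$ on every edge $c\to d$. Since $\mathbb EZ_c^2Z_d=f_{cd}$, some variable $y_c$ of the cycle is nonzero at some type. By (4), all variables of the cycle are nonzero at that type, and $1/y_d-1/y_c>0$ on every edge. Summing around the cycle gives a contradiction.

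So $f=0$ and $Z_cZ_d=0$ for $c\ne d$. As $\sum Z_c=1$, the vector $Z$ is always a unit vector, and its mean is $\tau$. ∎

The full test is therefore necessary and sufficient within the Dawid–Skene model [4] with one confusion matrix common to all coders. This includes the category-dependent reliability discussed in [13, Section 2].

## 4 Dichotomies

By (3), the dichotomy test provides a map of low degree from the cube into a cubic curve. In a polynomial ring, unique factorization would give $Q=L^2$ at once. Functions on the cube have many zero divisors, so we need a substitute.

We work in $\mathcal A=\mathbb R[x_1,\dots,x_n]/(x_1^2,\dots,x_n^2)$, with homogeneous parts $\mathcal A_d$ and monomial basis $x_S$. A function $f$ of degree at most $d$ on the cube has a leading part $[f]_d\in\mathcal A_d$, and $[fg]_{d+k}=[f]_d[g]_k$. Fixing the value of $s_i$ acts on leading parts by *deleting* $x_i$, that is, by setting it to zero.

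We write $\partial_if$ for the coefficient of $x_i$ in $f$. The product rule holds once $x_i$ is deleted. *Rescaling* the variables by nonzero constants is an automorphism of $\mathcal A$. Let $\nu(f)$ be the largest number of pairwise disjoint monomials occurring in $f$. For linear $f$ this is the number of its variables.

The device of fixing a maximal family of disjoint leading monomials is due to Nisan and Smolensky, cf. [9]. The use of derivatives to make a ring in many variables behave like a polynomial ring is in the spirit of [5]. The case $d=1$ of the next lemma is classical [7], and its proof adapts the operator proof of Bombieri's inequality [1], [12].

**Lemma 1.** *Let $f\in\mathcal A_d$ and $0\ne g\in\mathcal A_k$, with $d,k\ge1$ and $fg=0$. Then*
$$\nu(f)\le k\left(1+\binom{d+k-2}{d-1}\right).$$
*Thus a linear factor can be cancelled in degree $k$ if $\nu>2k$, a quadratic one if $\nu>k(k+1)$, and a cubic one in degree 2 if $\nu>8$.*

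*Proof.* Make the monomials orthonormal. Let $S_1,\dots,S_K$ be disjoint monomials of $f$ with union $I$. The function
$$\Phi(t)=\log\sum_Sf_S^2\exp\Big(\sum_{i\in S}t_i\Big)-\frac1K\sum_{i\in I}t_i$$
is bounded below by $\frac1K\sum_j\log f_{S_j}^2$. So its gradient is arbitrarily small at suitable points $t$. After rescaling $x_i$ by $\exp(t_i/2)$, the $i$-th component of that gradient is $\|\partial_if\|^2/\|f\|^2-1_{i\in I}/K$. For any $\eta>0$ we may therefore assume
$$\|f\|=\|g\|=1,\qquad\|\partial_if\|^2\le1/K+\eta\quad\text{for all }i.$$

The adjoint of multiplication by $x_i$ is $\partial_i$. The operator $n_i=x_i\partial_i$ is a projection, and $\partial_ix_i=x_i\partial_i+(1-2n_i)$. Operators in different variables commute. Write $f^{R}=\big(\prod_{i\in R}\partial_i\big)f$, and let $g^R$ be the image of $g$ under the adjoint of multiplication by $f^R$. Moving all derivatives to the right gives
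$$\|fg\|^2=\sum_R\Big\langle g^R,\prod_{i\in R}(1-2n_i)\,g^R\Big\rangle.$$

The term $R=\emptyset$ is nonnegative. For $|R|=d$ we use $\prod(1-2n_i)\ge1-2\sum n_i$. These terms total at least $1-2X$, where $X=\sum_i\|\partial_if\|^2\|\partial_ig\|^2$.

For $0<|R|=r<d$ we use $\prod(1-2n_i)\ge-\sum n_i$. For $i\in R$, Cauchy–Schwarz gives
$$\|n_ig^R\|^2\le\binom{k-1}{d-r}\|f^R\|^2\|\partial_ig\|^2.$$
Moreover $\sum_{R\ni i,\,|R|=r}\|f^R\|^2=\binom{d-1}{r-1}\|\partial_if\|^2$. Summing over $r$ by Vandermonde's identity, we obtain
$$0=\|fg\|^2\ge1-\left(1+\binom{d+k-2}{d-1}\right)X.$$
Since $\sum_i\|\partial_ig\|^2=k$, we have $X\le k(1/K+\eta)$. Let $\eta\to0$. ∎

**Lemma 2.** *If $P\in\mathcal A_2$ and $P^2=0$, then $\nu(P)\le2$.*

*Proof.* Suppose $x_1x_2$, $x_3x_4$, $x_5x_6$ occur in $P$, and delete all other variables. Normalize so that $P=x_1x_2+x_1\alpha+x_2\alpha'+P'$, where $\alpha,\alpha',P'$ involve only $x_3,\dots,x_6$. From $P^2=0$ we get $P'=-\alpha\alpha'$ and $\alpha^2\alpha'=0$.

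As $\nu(P')=2$, the form $\alpha$ has at least two variables, so $\alpha^2\ne0$. Then $\alpha^2\alpha'=0$ forces every variable of $\alpha'$ to occur in $\alpha$. Hence $\alpha$ has all four variables, and we rescale it to their sum. Now any three coefficients of $\alpha'$ add up to zero. So $\alpha'=0$, a contradiction. ∎

**Lemma 3.** *Let $\ell\in\mathcal A_1$ with $\nu(\ell)\ge15$, and let $P\in\mathcal A_2$ with $P^2\in\ell\mathcal A$. After deleting at most 8 variables, $P=\ell M$ for some $M\in\mathcal A_1$.*

*Proof.* Rescale so that $\ell=\sum_{i\in N}x_i$. Call the vectors $\delta_i$ $(i\notin N)$ and $\delta_i-\delta_j$ $(i,j\in N)$ elementary. For vectors with disjoint supports put $P(v,w)=\sum_{i,j}v_iw_jP_{ij}$.

Let $v^1,\dots,v^6$ be elementary with disjoint supports. The substitution $x_i\mapsto\sum_kv^k_iz_k$, where $z_k^2=0$, is a homomorphism. It sends $\ell$ to $0$ and $P$ to $\sum_{k<l}P(v^k,v^l)z_kz_l$, which therefore has square zero.

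By Lemma 2, a maximal family of disjointly supported elementary pairs with $P(v,w)\ne0$ has at most two pairs. Delete their variables. Now $P(v,w)=0$ for all disjointly supported elementary $v,w$. This has three consequences.

- $P_{ij}=0$ for $i,j\notin N$.
- For $j\notin N$, the number $M_j=P_{ij}$ does not depend on $i\in N$.
- For $i\in N$, the number $M_i=\frac12(P_{ij}+P_{ik}-P_{jk})$ does not depend on the distinct $j,k\in N\setminus\{i\}$. Hence $P_{ij}=M_i+M_j$ on $N$.

Together these say $P=\ell\sum M_ix_i$. ∎

**Lemma 4.** *Let $q\in\mathcal A_2$ and $u\in\mathcal A_3$, with $u^2=q^3$ and $\nu(q)\ge35$. After deleting all but nine suitable variables, $q=M^2$ and $u=M^3$, where $M$ is linear and $\nu(M)=9$.*

*Proof.* Choose $x_i$ occurring in $q$. Put $\ell=\partial_iq\neq0$ and $P=\partial_iu$, and delete $x_i$. Then
$$u^2=q^3,\qquad2uP=3q^2\ell,\qquad\nu(q)\ge34.$$

For $j\neq i$, after deleting $x_j$ we also have $2u\,\partial_ju=3q^2\partial_jq$. Hence $q^2(P\,\partial_jq-\ell\,\partial_ju)=0$. Here $\nu(q)\ge33>30$, so Lemma 1 cancels both factors $q$. Before the deletion of $x_j$, this reads $x_j(P\,\partial_jq-\ell\,\partial_ju)=0$. Summing over $j$ and using Euler's identity gives
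$$2qP=3u\ell.\tag{5}$$

*Case $\nu(\ell)\ge15$.* Multiplying (5) by $2P$ gives $q(4P^2-9q\ell^2)=0$, so $4P^2=9q\ell^2$ by Lemma 1. By Lemma 3 we may delete at most 8 variables and write $P=\frac32\ell M$. Then $\ell^2(M^2-q)=0$, and (5) gives $\ell(qM-u)=0$. As $\nu(\ell)\ge7$, we can cancel $\ell$. So $q=M^2$ and $u=M^3$, and still $\nu(q)\ge26$.

*Case $\nu(\ell)\le14$.* Choose $j$ with $\ell_j\neq0$, and delete all variables of $\ell$. Any monomial of the original $q$ that contained $x_i$ also contained a variable of $\ell$. So $\nu(q)\ge35-14=21$.

After this deletion, (5) and its derivative with respect to $x_j$ become
$$qP=0,\qquad2P\,\partial_jq+2q\,\partial_jP=3\ell_ju.$$
Thus $P=0$, and $u=qM$ with $M$ linear. Now $q^2(M^2-q)=0$. Since $21>20$, Lemma 1 gives $q=M^2$, and hence $u=M^3$.

In both cases $\nu(M^2)\ge21$, so $M$ has more than nine variables. Keep nine of them. ∎

The next lemma passes from leading parts to functions.

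**Lemma 5.** *Let $Q,U$ be functions on $\{\pm1\}^9$ of degrees at most 2 and 3, with $U^2=Q(Q-1)^2$. Suppose $[Q]_2=M^2$ and $[U]_3=M^3$, where $\nu(M)=9$. Then $Q=\Lambda^2$ and $U=\Lambda^3-\Lambda$, where $\Lambda=M+\lambda$ for a constant $\lambda$.*

*Proof.* Regard $M$ also as a function. Write $Q=M^2+y$ and $U=M^3+w$, with $\deg y\le1$ and $\deg w\le2$. Then
$$2M^3w+w^2=3M^4y+3M^2y^2+y^3-2Q^2+Q.$$
By Lemma 1, $M$ can be cancelled in degrees up to 4. The terms of degree 5 therefore give $w=\frac32My+z$ with $\deg z\le1$. After substituting this, the terms of degree 4 give
$$3[y]_1^2=8M([z]_1+M).$$

Write $[y]_1=\sum\alpha_iM_ix_i$ and $[z]_1+M=\sum\rho_iM_ix_i$. Then $3\alpha_i\alpha_j=4(\rho_i+\rho_j)$ for $i\ne j$. It follows that $(\alpha_i-\alpha_j)(\alpha_k-\alpha_l)=0$ for distinct $i,j,k,l$. So all the $\alpha_i$ but at most one are equal, say $\alpha_2=\dots=\alpha_9$. Then also $\rho_2=\dots=\rho_9$.

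For fixed $s_1$, the functions $Q$ and $U$ are thus monic polynomials of degrees 2 and 3 in $M'=M-M_1s_1$. The power $M'^j$ has degree exactly $j$ for $j\le8$. So $U^2=Q(Q-1)^2$ holds for these polynomials identically. By unique factorization,
$$U=(Q-1)\Lambda,\qquad Q=\Lambda^2,\qquad\Lambda=M'+\lambda(s_1).$$
Write $\lambda(s_1)=\lambda+\lambda's_1$. The coefficient of $s_1s_2$ in $Q$ shows that $\lambda'=M_1$. ∎

**Proposition 5.** *Let $m\ge100$, and let $Q,U$ be functions on $\{\pm1\}^m$ of degrees at most 2 and 3, with $U^2=Q(Q-1)^2$. Suppose $Q$ is even, $Q(\mathbf1)=1$, and $Q\ne1$ at the $m$ neighbors of $\mathbf1$. Then $Q=L^2$ and $U=L^3-L$ for a linear form $L$.*

*Proof.* Suppose first that $\nu([Q]_2)\le34$. Set the variables of a maximal family of disjoint monomials of $[Q]_2$ equal to $1$. At least 32 variables remain. In these, $Q$ is affine, and all its linear coefficients are nonzero by the hypothesis at $\mathbf1$. So $U^2$ has degree exactly 3, and this stays true as long as three variables are free.

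In particular $F=[U]_3$ satisfies $F^2=0$. If $F\ne0$, choose $i$ with $\partial_iF\ne0$. After deleting $x_i$ we have $F\,\partial_iF=0$, so $\nu(F)\le8$ by Lemma 1. Fixing at most 25 variables therefore makes $\deg U\le2$. Then $[U]_2^2=0$, and by Lemma 2 fixing at most 4 more makes $U$ affine. At least three variables are still free, yet $\deg U^2\le2$. This is a contradiction.

Hence $\nu([Q]_2)\ge35$. Since $[U]_3^2=[Q]_2^3$, Lemma 4 provides nine variables, say $s_1,\dots,s_9$, and a form $M$. Lemma 5 applies for every assignment $s'$ of the other variables and gives $\Lambda=M+\lambda(s')$.

The coefficient of $s_1$ in $Q(\cdot,s')$ is $2M_1\lambda(s')$. As $Q$ is even of degree at most 2, this coefficient is a linear form in $s'$. So $L=M+\lambda(s')$ is a linear form. ∎

We can now prove the main result.

**Theorem 2.** *Let a population pass the dichotomy test with value $\beta$.*

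1. *If $m\ge100$, it is equivalent to a coder model or an exclusion model with parameter $\beta$. For $\beta>1/(m-1)$ it is equivalent to a coder model.*
2. *For every $m\ge6$ and $\eta>0$ there is $\beta_0<1$ with the following property. If $\min_ce_c\ge\eta$ and $\beta>\beta_0$, the population is equivalent to a coder model with reliability $\beta$.*

*In both cases its two-coder table is exactly that of the model. If it has at most $m$ types, it is the model.*

*Proof.* Part 1 follows from (3) and Propositions 5 and 3. The last two sentences follow from Propositions 2 and 4.

Suppose part 2 fails along a sequence of populations with $\beta\to1$. We may assume that their means converge to some $e^*$. The inequalities $x_-\ge0$ and $x_+\le1$ of Proposition 1 give
$$\Big|\beta B(s)-\sum_ce_cs_c\Big|\le1-\beta.$$
So $B\to L^*=\sum e^*_cs_c$, and all coefficients of $L^*$ are positive.

Write $B=L+h$, where $L$ is the linear part of $B$. Then $L\to L^*$ and $h\to0$. By Proposition 3, $h\ne0$. Passing to a subsequence, $h/\|h\|\to H\neq0$, where $H$ is odd and has no linear part. By (3), the following three functions have degrees at most 2, 3 and 4:
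$$\begin{aligned}
G&=B^2-L^2=2Lh+h^2,\\
W&=(B-B^3)-(L-L^3)+\tfrac32LG=h-\tfrac32Lh^2-h^3,\\
G-2LW&=h^2+3L^2h^2+2Lh^3.
\end{aligned}$$
Divide the first two by $\|h\|$ and the third by $\|h\|^2$. In the limit, $\deg L^*H\le2$, the function $H$ is a homogeneous cubic, and $\deg(H^2+3(L^*H)^2)\le4$. Hence $L^*H=0$ and $H^2=0$ in $\mathcal A$.

Keep six variables that include a monomial of $H$, and rescale so that $L^*$ is their sum. Then the coefficients of $H$ on the triples inside any 4-set add up to zero.

Fix a triple $S$, and let $\sigma_j$ be the sum of $H_{S'}$ over the triples with $|S'\cap S|=j$. Summing over the 4-sets that meet $S$ in 3, 2 and 1 points gives
$$3\sigma_3+\sigma_2=0,\qquad\sigma_2+\sigma_1=0,\qquad\sigma_1+3\sigma_0=0.$$
So $H_{S^c}=-H_S$. The only coefficient of $H^2$ is then $-\sum_SH_S^2\neq0$, a contradiction. ∎

The last step is an instance of the Hodge–Riemann relations. It needs six variables, and the next proposition shows that this restriction is real.

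We first note how a function $B$ prescribes moments. Even functions of degree at most 2 that vanish at $\mathbf1$ are spanned by the $(s_c-s_d)^2$. Odd functions of degree at most 3 that vanish at $\mathbf1$ are spanned by
$$(s_c-s_d)^3=4(s_c-s_d)\quad\text{and}\quad(s_c-s_d)(s_c-s_g)^2=2(s_c-s_d-s_g+s_cs_ds_g).$$
These are forms in the differences of the variables. Now let $B$ be odd, with $B(\mathbf1)=1$, $\deg B^2\le2$ and $\deg(B^3-B)\le3$. Then there are symmetric tensors with zero marginals whose sums over $A^2$ and $A^3$ are

$$a(A)=\tfrac14\beta^2(1-B^2),\qquad\mu(A)=\tfrac14\beta^3(B-B^3).\tag{6}$$

They can be chosen to depend linearly on the right-hand sides. If $|B|<1$ off $\pm\mathbf1$, a population with these central moments passes the dichotomy test with value $\beta$.

**Proposition 6.** *Let $m\in\{3,4,5\}$, and take any coder model with $\beta<1$ and all $p_c>0$. There are populations with the same mean, and with three-coder tables arbitrarily close to that of the model, which pass the dichotomy test with value $\beta$ but are equivalent to no model (1).*

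*Proof.* Let $L=\sum\tau_cs_c$, and let subscripts denote homogeneous parts. On odd functions consider the map
$$B\mapsto\big((B^2)_4,\ (B^3-B)_5,\ B(\mathbf1)\big).$$
Its derivative at $L$ is
$$h\mapsto\big(2(Lh)_4,\ 3(L\,(Lh)_4)_5-h_5,\ h(\mathbf1)\big).$$
Multiplication by $L$ maps $\mathcal A_3$ onto $\mathcal A_4$. This is trivial for $m=3$, and otherwise it is dual to the injective map $\mathcal A_{m-4}\to\mathcal A_{m-3}$. So we can reach any target by choosing $h_5$, then $h_3$, then $h_1$.

Near $L$, the preimage of $(0,0,1)$ is therefore a manifold of dimension $m-1+\binom m3-\binom m4$. The linear forms in it have only dimension $m-1$. Hence there are nonlinear solutions $B$ arbitrarily close to $L$. By (6) they give symmetric three-way tables with mean $e$, arbitrarily close to that of the model.

It remains to realize these tables by populations. The tables of populations form a convex set. If the model's table were not an interior point, a supporting hyperplane would give a nonzero cubic form $P$ that is nonnegative on $\Delta$ and vanishes at the $m$ types of the model.

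These types $v_c$ form a basis of $\mathbb R^m$ and lie in the open positive cone. So the gradient of $P$ vanishes at each of them, and $P(\sum z_cv_c)$ has only monomials $P_{cdg}z_cz_dz_g$ with distinct indices. For small $t$,
$$0\le P(v_c+t(v_d\pm v_g))=\pm t^2P_{cdg}.$$
Thus $P=0$, a contradiction.

The resulting populations are not equivalent to a coder model, because $B$ is nonlinear. They are not equivalent to an exclusion model, because their three-class values are close to $\beta>0$. ∎

## 5 Numerical Examples

The following examples are exact.

**Example 1: the two tests differ.** Let $m=3$, and let the three cyclic shifts of $(\frac23,\frac13,0)$ be equally frequent. Each category has $a=\frac2{27}$ and $b=0$. All dichotomies give $\sqrt{8/27}\approx0.54$, while the three-class value is $0$.

**Example 2: circulations occur.** Take 1029 items. Of these, 729 have the uniform type, and 100 have each cyclic shift of $(\frac34,\frac14,0)$. Each category has $a=\frac{25}{882}$ and $b=\frac5{42}$, so
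$$\sqrt{4a+b^2}=3b=\tfrac5{14}.$$
The full test is passed. The three-coder table differs from that of the coder model by the circulation $f_{12}=f_{23}=f_{31}=\frac{25}{5488}$. There are four types, so the bound $m$ in Proposition 4 cannot be raised to $m+1$.

**Example 3: six categories with low reliability.** Let $m=6$. Define an odd function $B$ by $B(\mathbf1)=1$ and the following values.

| Set $A$ | $\sqrt{163}\,B$ |
|---|---|
| single categories | $6\sqrt3$ |
| the pairs 12, 34, 56 | $-5\sqrt3$ |
| all other pairs | $5\sqrt3$ |
| 123, 134, 145, 156, 126, 235, 346, 245, 356, 246 | $8$ |

The list contains one triple from each complementary pair, and each category lies in five of the listed triples. For $|A|=k$ we have $1-B^2=11k(6-k)/163$, which has degree 2.

The coefficients of degree 5 in $B-B^3$ are proportional to the sums $\sum_A(-1)^{|A|}s_c\,(B-B^3)$, taken over the sets in the table. The triples contribute zero. The single categories and the pairs contribute a multiple of
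$$-4\cdot55\cdot6+3\cdot88\cdot5=0.$$
So $B-B^3$ has degree at most 3.

Take the tensors of (6) with $\beta=1$. The covariance is a positive multiple of $6I-\mathbf1\mathbf1^{\mathsf T}$, so it is positive definite on the hyperplane of vectors with sum zero. Some centered, finitely supported $\zeta$ in that hyperplane has these moments. Otherwise separation would give a nonzero nonnegative polynomial of degree at most 3 whose prescribed expectation is at most zero. But such a polynomial is a sum of squares of affine functions, and its prescribed expectation is positive.

For small $\beta>0$, the population $\theta=\frac16\mathbf1+\beta\zeta$ passes the dichotomy test with value $\beta$. Partitions with class sizes $1,1,4$ give the two different values $7\beta\sqrt{3/163}$ and $17\beta\sqrt{3/163}$. So $\theta$ is equivalent to no model (1).

Thus the condition on $\beta$ in part 2 of Theorem 2 cannot be dropped, and the least threshold that can replace 100 in part 1 lies between 7 and 100. We have not determined it, and the proof gives no explicit value for $\beta_0$.
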